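# Opposite Lookahead Attains Chebyshev Acceleration on Every Bounded-Degree Network

Claude

*Autonomous unpublished manuscript*

**Abstract.** The opposite lookahead (Ole) step of OledFL replaces a gossip matrix $W$ by $(1+\beta)W-\beta I$. This resembles Chebyshev acceleration, but it keeps no second vector. We ask whether it can still achieve the square-root speedup, and we show that it can if the gossip weights vary periodically. For every fixed $\beta\in(0,1]$ and every connected bounded-degree network with Laplacian gap $\gamma$, the optimal consensus time of nonexpansive Ole steps is $\Theta(1/\sqrt\gamma)$. A schedule of bounded period attains it, and the lower bound holds on each individual network. On a binary tree with $m$ clients, any fixed $\beta>0$ therefore gives $\Theta(\sqrt m)$ rounds, while every schedule with $\beta=0$ needs $\Omega(m)$. We prove the same separation for non-convex decentralized federated learning, with matching bounds on the heterogeneity term.

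## I. Introduction

In Decentralized Federated Learning (DFL), clients alternate local training with averaging over a communication graph [2], [4]. If the graph has spectral gap $\gamma$, repeated averaging needs about $1/\gamma$ rounds to halve their disagreement. Chebyshev acceleration reduces this to $1/\sqrt\gamma$ [5]. It does so with either a second model-sized vector per client or steps that strongly amplify some disagreements.

Li et al. [1] introduced OledFL, in which a client starts each round by moving beyond the aggregated model, away from its own last iterate. They observed that this amounts to mixing with $(1+\beta)W-\beta I$, and they related it to Chebyshev acceleration. For a fixed $W$, however, it only multiplies $I-W$ by $1+\beta\le2$. Their observation leaves a question:

> *Can Ole itself, with one constant $\beta$, no extra state and no amplifying step, reach consensus in $O(1/\sqrt\gamma)$ rounds on a given network?*

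Varying the weights over time is not enough by itself, because convex averaging moves only a bounded amount of mass across an edge per round. On a binary tree this forces $\Omega(1/\gamma)$ rounds. We show that time variation together with an arbitrarily small fixed $\beta$ removes the obstacle. The momentum that Chebyshev acceleration stores in a buffer can instead be stored in the disagreement between nearby clients.

Our contributions are as follows.

- **Acceleration.** Every connected graph of maximum degree $\Delta$ has a periodic schedule of nonexpansive Ole steps with consensus time $(\Delta/\beta)^{O(1)}/\sqrt\gamma$ (Theorem 1).
- **Optimality.** On every graph, nonexpansive Ole steps need $\Omega(1/\sqrt\gamma)$ rounds. Static and i.i.d. schedules need $\Omega(1/\gamma)$ (Theorem 2).
- **Learning.** On bounded-degree graphs with small $\gamma$, the best heterogeneity term in the round complexity of OledFL has order $1/(\sqrt\gamma\,\varepsilon^3)$. On binary trees this beats DFedAvg under every schedule by a factor of order $\sqrt m$ (Theorems 3 and 4).

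## II. Related Work

**Table I.** Rounds needed to halve disagreement on the complete binary tree.

| Method | No extra state | Nonexpansive steps | Rounds |
|---|:-:|:-:|:-:|
| Best static gossip [12] | ✓ | ✓ | $\Theta(m)$ |
| Any time-varying gossip | ✓ | ✓ | $\Omega(m)$ |
| Stable Ole, static or i.i.d. weights | ✓ | ✓ | $\Omega(m)$ |
| Two-term Chebyshev recursion [5]–[7] | × | × | $O(\sqrt m)$ |
| Chebyshev polynomial in linear factors | ✓ | × | $O(\sqrt m)$ |
| Ole, periodic weights (**this paper**) | ✓ | ✓ | $\Theta(\sqrt m)$ |

**Decentralized Federated Learning.** Ole adapts the relaxed initialization of FedInit [3] to DFedAvg [2]. Koloskova et al. [4] bound the convergence of decentralized SGD through the contraction of several consecutive mixing matrices, and Theorem 3 follows their approach. Work on choosing the matrices includes [12], [13].

**Acceleration of Consensus.** Recent accelerated methods use additional vectors [6]–[9]. Relaying along a tree with buffers [14] or using unrestricted weights [10] can be faster still. The closest result is due to Narayanan [11], who beats the cut bound for two well-connected components by a non-convex update. That update has a coefficient equal to the size of a component, so it is far from nonexpansive.

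Over-relaxed periodic gossip has been studied on one-dimensional lattices [15]. Lifted Markov chains accelerate the path [16] but remain subject to a conductance bound [17]. Alternating two reflections gives square-root speedups in projection methods [18] and quantum walks [19], [20]. Those reflections are generally not Ole steps of the given graph. To our knowledge, no earlier scheme attains $1/\sqrt\gamma$ on all bounded-degree graphs using nonexpansive mixing and no extra state.

**Sources of the Techniques.** The link between elastic collisions and Grover search is due to Brown [21]. Special mass ratios are known to generate finite reflection groups [22]. Our helper groups are analogous to the catalysts of quantum transducers [23]. The Lyapunov function adapts the hypocoercivity method of [24]. Sparsification uses effective resistances [25] and the Kadison–Singer theorem [26] in the form of [27]. The $1/\sqrt\gamma$ lower bound is a hybrid argument in the style of [28].

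## III. Methodology

### A. Notations

Let $\mathcal G$ be a connected graph on $m$ clients with maximum degree $\Delta\ge2$. Its unweighted Laplacian is $\Lambda$, with second smallest eigenvalue $\gamma$. Its edge expansion is
$$h=\min_{0<|\mathcal S|\le m/2}\frac{|\partial\mathcal S|}{|\mathcal S|},$$
where $\partial\mathcal S$ is the set of edges leaving $\mathcal S$. Put $P=\mathbf 1\mathbf 1^\top/m$. Unmarked norms are Euclidean or spectral.

A *gossip matrix* is symmetric and nonnegative, has row sums one, and vanishes on pairs of distinct non-adjacent clients.

### B. Problem Setup

The clients minimize $f=\frac1m\sum_i f_i$ from a common point $\mathbf x^0$. We use the SGD version of OledFL, with gossip matrix $W_t$ in round $t$:
$$\mathbf x^t_{i,k+1}=\mathbf x^t_{i,k}-\eta\,\mathbf g^t_{i,k}\quad(0\le k<K),\qquad \mathbf x^{t+1}_{i,0}=\sum_j (M_t)_{ij}\,\mathbf x^t_{j,K},$$
where
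$$M_t=(1+\beta)W_t-\beta I. \tag{1}$$
Setting $\beta=0$ gives DFedAvg. We leave the algorithm unchanged and choose only the sequence $(W_t)$.

### C. The Collision Schedule

A *group* is a set of clients, and its *value* is the mean of their entries. A *collision* of disjoint groups with sizes $\mu_i$ and values $z_i$ produces the values
$$z_i'=2\bar z-z_i,\qquad \bar z=\frac{\sum_i\mu_iz_i}{\sum_i\mu_i}. \tag{2}$$
Equivalently, $\sum_i\mu_iz_i$ is conserved and $z_i+z_i'$ does not depend on $i$.

Two groups of equal size merely exchange values, which ordinary gossip can do. Groups of sizes $j$ and $j+1$ can collide in one Ole step once $\beta\ge1/(2j+1)$. This is why a small $\beta$ suffices.

From these operations we assemble three-group collisions, called *junctions*, and two-group collisions between junctions, called *links*. They are placed along a sparse skeleton of $\mathcal G$. One period of the schedule has three stages:

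1. Run all junctions.
2. Run all links.
3. Apply the weak averaging step $I-\theta\Lambda$, where $\theta=\sqrt\gamma/(2\Delta)^{3/2}$.

**Discussion of the relation with Chebyshev acceleration.** After the first two stages, each skeleton edge has a local statistic that has changed by exactly the difference of two local averages, one at each end. This statistic acts as momentum, and the third stage acts as friction.

## IV. Theoretical Analysis

### A. Definition and Assumptions

**Definition 1 (Stable schedule).** Let $\mathcal M_\beta$ be the set of matrices of the form (1) with norm at most one. A schedule is *stable* if every $M_t$ lies in $\mathcal M_\beta$. The *consensus time* $\tau_\beta(\mathcal G)$ is the least $t$ for which some stable schedule has $\|M_{t-1}\cdots M_0-P\|\le\frac12$.

Equivalently, $M\in\mathcal M_\beta$ exactly when $I-M$ is the Laplacian of nonnegative edge weights on $\mathcal G$, with weighted degrees at most $1+\beta$ and eigenvalues at most $2$. In particular, $\mathcal M_\beta$ is convex and contains every gossip matrix. For $\beta\le1$, stability is automatic when $W_t\succeq0$.

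The following assumptions are used only for optimization.

**Assumption 1 (Smoothness).** Each $f_i$ is $L$-smooth, and $f(\mathbf x^0)-\inf f\le D$.

**Assumption 2 (Bounded variance).** Given the past, the stochastic gradients are unbiased, independent across clients, and have variance at most $\sigma^2$.

**Assumption 3 (Bounded heterogeneity).** For some $G\ge0$ and $B\ge1$, every $\mathbf x$ satisfies $\frac1m\sum_i\|\nabla f_i(\mathbf x)\|^2\le G^2+B^2\|\nabla f(\mathbf x)\|^2$.

### B. Consensus Analysis

**Theorem 1.** *There is an absolute constant $c$ with the following property. Let $\beta\in(0,1]$ and $\kappa=(\Delta/\beta)^c$. Every connected graph of maximum degree $\Delta\ge 2$ has a stable schedule of period at most $\kappa$ such that*
$$\|M_{r+t-1}\cdots M_r-P\|\le3\exp(-t\sqrt\gamma/\kappa)\qquad\text{for all }r\ge0,\ t\ge1.$$

**Theorem 2.** *For every connected graph and every $\beta\in[0,1]$,*
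$$\tau_\beta(\mathcal G)>\ell:=\max\left\{\frac1{3\sqrt\gamma},\ \frac1{8(h+\beta)}\right\}.$$
*If $\gamma<1$ and the $M_t\in\mathcal M_\beta$ are i.i.d. (in particular, if they are constant), then*
$$\mathbb E\|M_{t-1}\cdots M_0-P\|\ge(1-\gamma)^t.$$

**Remark 1.** For fixed $\Delta$ and $\beta>0$, these theorems give $\tau_\beta(\mathcal G)=\Theta(1/\sqrt\gamma)$. The period does not grow with $m$. Section V shows that polynomial factors in both $\Delta$ and $1/\beta$ are necessary.

**Remark 2.** Li et al. require positive weight on every edge, which is easily arranged. Let $\tau=\lceil2\kappa/\sqrt\gamma\rceil$ and $\delta=1/(40\tau)$, and replace $M_t$ by $(1-\delta)M_t+\delta(I-\Lambda/(2\Delta))$. Each $W_t$ is then positive on the edges and the diagonal. Every product of $\tau$ consecutive steps remains within $3e^{-2}+2\delta\tau<\frac12$ of $P$.

### C. Optimization Analysis

We measure stationarity at the models the clients hold:
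$$\mathcal R=\frac1{mKT}\sum_{t<T}\sum_{k<K}\sum_{i}\mathbb E\|\nabla f(\mathbf x^t_{i,k})\|^2 .$$

**Theorem 3.** *Under Assumptions 1–3, use the schedule of Theorem 1. Put $\tau=\lceil2\kappa/\sqrt\gamma\rceil$ and let $\eta\le1/(8LBK\tau)$. Then*
$$\mathcal R=O\left(\frac D{\eta KT}+\frac{\eta L\sigma^2}m+\eta^2L^2K\tau\sigma^2+\eta^2L^2K^2\tau^2G^2\right).$$
*The same bound holds at the averaged models. With a suitable $\eta$, we have $\mathcal R\le\varepsilon^2$ after*
$$T=O\left(1+\frac{LD\sigma^2}{mK\varepsilon^4}+\frac{LD\,(G\tau+\sigma\sqrt{\tau/K})}{\varepsilon^3}+\frac{LDB\tau}{\varepsilon^2}\right)\text{ rounds.}$$

**Theorem 4.** *Fix a connected graph, $\beta\in[0,1]$, and $\varepsilon>0$ with $\varepsilon\le G/16$ and $\varepsilon^2\le LD/32$. There are quadratic objectives satisfying Assumptions 1–3, with $\sigma=0$ and $B=1$, such that for every stable schedule, every $K$ and every $\eta\in(0,1/L]$,*
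$$\mathcal R\le\varepsilon^2\quad\Longrightarrow\quad T\ge\frac{\lfloor\ell\rfloor\,LDG}{128\,\varepsilon^3}.$$

**Remark 3.** In the setting of Theorem 4, fix $\Delta$ and $\beta>0$, and suppose $\gamma\le1/9$. The best worst-case round complexity of stable OledFL is then $\Theta(LDG/(\sqrt\gamma\,\varepsilon^3))$. When $h\le1/8$, DFedAvg needs $\Omega(LDG/(h\varepsilon^3))$ rounds under every schedule.

## V. Examples

**Two cliques.** Join two cliques of size $n$ by one edge and take $\beta=1$. Let $W_t$ alternate between averaging across the bridge and averaging within each clique. On mirror-antisymmetric vectors the two steps are $I-2ee^\top$ and $2uu^\top-I$, where $e$ indicates the bridge endpoint and $u=\mathbf 1/\sqrt n$. This is Grover's iteration. Starting from $u$, the difference of the clique means is multiplied by $\cos(2t\arcsin n^{-1/2})$ after $t$ periods. The imbalance thus crosses one edge in $O(\sqrt n)$ rounds.

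**Binary tree.** Here $\gamma$ and $h$ are both $\Theta(1/m)$; see, for example, [12]. Hence $\tau_\beta=\Theta(\sqrt m)$ for every fixed $\beta>0$, while $\tau_\beta=\Omega(m)$ for $\beta=O(1/m)$. The convergence theorem of [1] restricts $\beta$ to at most a constant times the spectral gap of $W$, so it falls in the second regime.

**Star.** Here $\gamma=1$, and $\operatorname{tr}(I-M)\le4$ for all $M\in\mathcal M_\beta$ with $\beta\le1$. By the telescoping identity (3) below, a product $U$ of $t$ stable steps has $\operatorname{tr}(I-U)\le4t$. Halving disagreement requires $\operatorname{tr}(I-U)\ge(m-1)/2$. Therefore $\tau_\beta\ge\Delta/8$.

## VI. Conclusion

With periodic weights, any fixed Ole coefficient in $(0,1]$ yields the Chebyshev rate on every bounded-degree network, and no stable schedule improves on that order. The schedule is designed with knowledge of the whole graph. Its constants are large, and we have run no experiments. Its only non-explicit ingredient is rank-one discrepancy rounding; see [29] for recent algorithmic work. The optimal powers of $\Delta$ and $1/\beta$ remain open.

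## Appendix

- **Appendix A:** proof of the acceleration theorem.
- **Appendix B:** proof of the consensus lower bounds.
- **Appendix C:** proofs of the optimization bounds.

Write $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$. For $x\perp\mathbf 1$, write $\|x\|_*=\max\{\langle x,z\rangle:\|z\|_\Lambda\le1\}$. We use $\Lambda\preceq2\Delta I$ and $\|x\|_*\le\|x\|/\sqrt\gamma$ throughout.

### A. Proofs for the Acceleration Theorem

#### 1) Important Lemmas

**Lemma 1 (Bounded displacement).** *Every $M\in\mathcal M_\beta$ satisfies $0\preceq I-M\preceq\Lambda$. If $U$ is a product of $p$ such matrices, then*
$$\|x-Ux\|\le\sqrt2\,p\,\|x\|_\Lambda,\qquad \|x-Ux\|_*\le\sqrt\Delta\,p^2\,\|x\|_\Lambda .$$

*Proof.* The edge weights of the Laplacian $I-M$ are $M_{ij}\le\|M\|\le1$, which gives the first claim. Since also $I-M\preceq2I$, we have $\|x-Mx\|^2\le2\|x\|_\Lambda^2$. Cauchy–Schwarz for the form $I-M$ gives $\|x-Mx\|_*\le\|x\|_\Lambda$.

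For $U=M_p\cdots M_1$, the first displayed bound follows from
$$I-U=\sum_{j=1}^pM_p\cdots M_{j+1}(I-M_j). \tag{3}$$
Put $x_j=M_j\cdots M_1x$. That bound implies
$$\|x_j\|_\Lambda\le\|x\|_\Lambda+\sqrt{2\Delta}\,\|x-x_j\|\le(1+2j\sqrt\Delta)\|x\|_\Lambda.$$
Summing $\|x_j-x_{j+1}\|_*\le\|x_j\|_\Lambda$ over $0\le j<p$ proves the second bound. ∎

**Lemma 2 (Criterion for acceleration).** *Let $U$ be a product of $p$ matrices in $\mathcal M_\beta$. Suppose that $A\ge1$ and a linear map $\Gamma:\mathbf 1^\perp\to\mathbb R^m$ satisfy, for all $x\perp\mathbf 1$,*
$$\|\Gamma x\|\le A\|x\|_*,\qquad \langle\Gamma x,x-Ux\rangle\ge\|x\|^2-A\|x\|\|x\|_\Lambda. \tag{4}$$
*Put $\theta=\sqrt\gamma/(2\Delta)^{3/2}$, $A_1=3A\sqrt\Delta(p+1)^2$ and $\alpha=\theta/A_1^2$. Then $S=U(I-\theta\Lambda)$ satisfies*
$$\|S^n-P\|\le\sqrt3\,e^{-\alpha n/6}.$$

*Proof.* Since $\theta\le1/(2\Delta)$, the matrix $I-\theta\Lambda$ is a positive semidefinite gossip matrix. Hence
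$$\|Sx\|^2\le\|x\|^2-\theta\|x\|_\Lambda^2. \tag{5}$$
For $x\perp\mathbf 1$, define $H(x)=\|x\|^2+\alpha\langle\Gamma x,x\rangle$. As $\alpha A/\sqrt\gamma\le\frac12$, we have $\frac12\|x\|^2\le H(x)\le\frac32\|x\|^2$. Next,
$$\langle\Gamma Sx,Sx\rangle-\langle\Gamma x,x\rangle=\langle\Gamma(Sx-x),Sx\rangle-\langle\Gamma x,x-Ux\rangle-\theta\langle\Gamma x,U\Lambda x\rangle .$$

By Lemma 1 applied to $S$, the first term is at most $A\sqrt\Delta(p+1)^2\|x\|\|x\|_\Lambda$. The second is bounded by (4). The third is at most $\theta A\sqrt{2\Delta/\gamma}\,\|x\|\|x\|_\Lambda\le A\|x\|\|x\|_\Lambda$. Their sum is therefore at most
$$-\|x\|^2+A_1\|x\|\|x\|_\Lambda\le-\tfrac12\|x\|^2+\tfrac12A_1^2\|x\|_\Lambda^2 .$$
Together with (5), this gives
$$H(Sx)\le H(x)-\tfrac\alpha2\|x\|^2\le(1-\alpha/3)H(x).$$
Iterating proves the claim. ∎

A *$j$-frame* is a subgraph obtained from a tree with $j\ge1$ edges by subdividing each edge once. It has $j+1$ *nodes* and $j$ *midpoints*.

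**Lemma 3 (One-step collisions).**

*(a) Every connected subgraph of $\mathcal G$ with at least $(\Delta+1)^2(j+1)^2$ vertices contains a $j$-frame.*

*(b) Given a $j$-frame and $\beta\ge1/(2j+1)$, some $M\in\mathcal M_\beta$ collides the group of midpoints with the group of nodes and is the identity elsewhere.*

*Proof.* (a) We use the standard product bound for certificates of AND–OR trees. Root a spanning tree with $N$ vertices. Prune it so that vertices at even depth keep all their children and vertices at odd depth keep at most one. Let $a$ be the largest possible size of the result, and define $b$ with the parities exchanged.

If $a_i,b_i$ are these numbers for the subtrees rooted at the root's children, then $a=1+\sum_ib_i$ and $b=1+\max_ia_i$. Hence $ab\ge1+\sum_ia_ib_i$. A single vertex has $a=b=1$, so induction gives $ab\ge N$.

Take a pruning with at least $\sqrt N$ vertices, and call the vertices at its keep-all depths nodes. Every other vertex has degree one or two and is adjacent only to nodes. There are therefore at least $\sqrt N/(\Delta+1)\ge j+1$ nodes. Deleting the non-nodes of degree one leaves a frame. Removing leaf nodes with their midpoints reduces it to a $j$-frame.

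(b) Let a midpoint $e$ be adjacent to a node $u$. Let $n_{e,u}$ be the number of nodes separated from $u$ by deleting $e$. Give the edge $eu$ the weight $2n_{e,u}/(2j+1)$. Every midpoint and every node then has weighted degree, respectively,
$$d_1=\frac{2(j+1)}{2j+1}\le1+\beta,\qquad d_2=\frac{2j}{2j+1}.$$
Since $d_1+d_2=2$, we have $(x_e-x_u)^2\le2x_e^2/d_1+2x_u^2/d_2$. Summing with the edge weights shows that the weighted Laplacian is at most $2I$. It therefore equals $I-M$ for some $M\in\mathcal M_\beta$.

Suppose the midpoints and nodes have means $z_1$ and $z_2$. Then $M$ increases the sum over the midpoints by
$$d_2(j+1)z_2-d_1jz_1=\frac{2j(j+1)}{2j+1}(z_2-z_1),$$
and decreases the sum over the nodes by the same amount. This is (2). The entries within a group need not be equal. ∎

Fix $q=\lceil1/\beta\rceil$. Call a two-group collision *elementary* if both sizes lie in $[q,3q]$ and differ by at most one. The *increment* of a group under a procedure is its final value minus its initial value.

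**Lemma 4 (Links and junctions).** *Consider either (a) two groups with sizes in $[q,3q]$, or (b) three groups with sizes $2q,q,3q$. There is a sequence of at most $8q$ elementary collisions, among these groups and additional helper groups, such that each given group ends with value*
$$z_i'=2\bar z-z_i+(\text{a fixed linear combination of helper increments}).$$
*Here $\bar z$ is the weighted mean of the given groups, and the coefficients have absolute value at most $54$. The helpers contain at most $6q^2$ clients in case (a) and $24q^2$ in case (b).*

*Proof.* (a) Equal sizes need no helpers. For sizes $\mu<\nu$, take one helper of each size strictly between them. Collide the groups of sizes
$$(\mu,\mu+1),\ (\mu+1,\mu+2),\ \dots,\ (\nu-1,\nu)$$
in this order. Let $\delta_j$ be the increment of the helper of size $j$.

In each collision, the quantity "value before plus value after" is the same for both participants. For helper $j$, this quantity in its second collision exceeds that in its first by $\delta_j$. Together with conservation, this gives
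$$(z_2+z_2')-(z_1+z_1')=\sum_j\delta_j,\qquad \mu(z_1'-z_1)+\nu(z_2'-z_2)=-\sum_jj\delta_j .$$
Solving,
$$z_1'=2\bar z-z_1-\sum_j\frac{j+\nu}{\mu+\nu}\delta_j,\qquad z_2'=2\bar z-z_2-\sum_j\frac{j-\mu}{\mu+\nu}\delta_j .$$
These coefficients are at most $2$ in absolute value. There are at most $2q$ collisions and fewer than $2q$ helpers, each of size at most $3q$.

(b) Give $\mathbb R^3$ the inner product with weights $(2,1,3)$. The exact collision $R_{12}$ of the first two groups is the reflection with normal $(\frac12,-1,0)$. The exact collision $R_{23}$ of the last two has normal $(0,1,-\frac13)$.

Both normals are orthogonal to $(1,1,1)$. Their squared lengths are $\frac32$ and $\frac43$, and their inner product is $-1$. The mirrors therefore meet at angle $\pi/4$. Hence $(R_{23}R_{12})^2$ fixes $(1,1,1)$ and negates its orthogonal complement, which is exactly (2).

Implement the four factors by (a), with separate helpers for each. Each error passes through at most three later factors, whose absolute row sums are at most $3$. Its coefficients are thus at most $2\cdot3^3=54$. ∎

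Junctions occupy clients, so we cannot afford one for every edge. The next two lemmas provide a skeleton on which they fit.

**Lemma 5 ([27, Theorem 1.4]).** *Let $\xi_i$ be finitely many independent real random variables with finite support, and let $y_i$ be real vectors. Some outcome satisfies*
$$\Big\|\sum_i(\xi_i-\mathbb E\xi_i)y_iy_i^\top\Big\|\le4\Big\|\sum_i\operatorname{Var}(\xi_i)(y_iy_i^\top)^2\Big\|^{1/2}.$$

**Lemma 6 (Sparse skeleton).** *Let $Q$ be a connected simple graph with Laplacian $\Lambda_Q$ and maximum degree $\Delta_Q\ge1$. There is a set $F$ of oriented edges of $Q$, with at most $192$ leaving each vertex, such that*
$$\Lambda_F:=\sum_{(u,v)\in F}(e_u-e_v)(e_u-e_v)^\top\succeq\frac{\Lambda_Q}{3\Delta_Q}.$$

*Proof.* Let $a_{uv}=(\Lambda_Q^{+})^{1/2}(e_u-e_v)$, where $+$ denotes the pseudoinverse. By Kirchhoff's theorem, $\|a_{uv}\|^2$ is the probability that a uniform spanning tree contains the edge $uv$. Root this tree at a fixed vertex, and let $\pi_{uv}$ be the probability that $v$ is the parent of $u$. Then
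$$\pi_{uv}+\pi_{vu}=\|a_{uv}\|^2,\qquad \sum_v\pi_{uv}\le1.$$
For each index $i=(u,v,\pm)$ with $\pi_{uv}>0$, put
$$y_i=\sqrt{\pi_{uv}/2}\,\big(a_{uv}/\|a_{uv}\|,\ \pm e_u\big),\qquad p_i=\min\{1,64\pi_{uv}\}.$$
The matrix $\sum_iy_iy_i^\top$ is block diagonal. Its first block is the projection onto $\mathbf 1^\perp$, and its second is at most $I$.

Let $\xi_i$ equal $1/p_i$ with probability $p_i$ and zero otherwise. Since $\|y_i\|^2=\pi_{uv}$, we have $\operatorname{Var}(\xi_i)\|y_i\|^2\le1/64$. Lemma 5 gives an outcome with $\|\sum_i(\xi_i-1)y_iy_i^\top\|\le\frac12$. Let $F$ consist of the pairs $(u,v)$ with a nonzero $\xi_i$.

Each arc of $F$ leaving $u$ contributes at least $1/128$ to the $(u,u)$ entry of the second block of $\sum_i\xi_iy_iy_i^\top$. That entry is at most $3/2$, so at most $192$ arcs leave $u$.

The first block gives a weighted Laplacian $\tilde\Lambda$ supported on $F$ with $\frac12\Lambda_Q\preceq\tilde\Lambda\preceq\frac32\Lambda_Q$. Its weights are bounded by its diagonal entries, hence by $\frac32\Delta_Q$. Thus $\tilde\Lambda\preceq\frac32\Delta_Q\Lambda_F$, and the claim follows. ∎

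#### 2) Proof of Theorem 1

Write $a\lesssim b$ for $a\le(\Delta/\beta)^{O(1)}b$, with an absolute exponent. It suffices to establish (4) with $p,A\lesssim1$. Indeed, Lemma 2 then applies with $\sqrt\gamma\lesssim\alpha\le1$. Repeat the $p+1$ factors of $S$ periodically. A window of $t$ rounds contains at least $t/(p+1)-2$ whole periods, and its other factors are nonexpansive. The theorem follows because $\sqrt3e^{1/3}<3$.

Put $s=5000q^2\Delta^2$. If $m\le(\Delta+1)s$, the standard bound $\gamma\ge m^{-2}$ shows that (4) holds with $U=I$, $\Gamma=0$ and $A=m$. Assume from now on that $m>(\Delta+1)s$.

**Step 1: Clusters.** Root a spanning tree of $\mathcal G$. While at least $s$ vertices remain, cut off a minimal subtree of descendants with at least $s$ vertices. Each piece has at most $\Delta s$ vertices. Add any remainder to the last piece. This gives at least two connected *clusters*, with sizes in $[s,(\Delta+1)s]$.

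By Lemma 3(a), each cluster contains a $j$-frame for every $1\le j<3q$. Let $Q$ be the graph on the clusters in which two are adjacent if an edge of $\mathcal G$ joins them. Then $\Delta_Q\lesssim1$. Take $F$ from Lemma 6. Its underlying graph is connected and spanning.

**Step 2: Junctions and links.** For each arc $(C,C')\in F$, create two junctions, labelled $C$ and $C'$, and link them. For each cluster, also link all junctions carrying its label along a path.

A junction consists of three groups of sizes $2q,q,3q$, called *ports*, together with the helpers of Lemma 4(b). It has at most three links, and we assign them distinct ports. Each link receives the helpers of Lemma 4(a) for its two ports.

Place both junctions of the arc $(C,C')$ inside $C$. Place the helpers of each link in the cluster hosting one of its junctions. A cluster hosts at most $384$ junctions, and each accounts for at most
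$$6q+24q^2+3\cdot6q^2\le48q^2$$
clients. Since $384\cdot48q^2\le s$, all groups can be chosen disjoint.

Let $U$ first run Lemma 4(b) at every junction and then run Lemma 4(a) on every link.

**Step 3: Realization by Ole steps.** A junction labelled $C$ is hosted in $C$ or in a neighbor of $C$ in $Q$. The groups used by any one junction or link therefore lie in a connected union $Y$ of at most three clusters. For a link between two junctions with the same label, take their hosts and the labelling cluster.

Any permutation of the entries on $Y$ is a product of at most $|Y|^2$ swaps along edges, and each swap belongs to $\mathcal M_\beta$. A collision of equal groups is realized by such a permutation. For sizes $j$ and $j+1$, permute their entries onto the midpoints and nodes of a $j$-frame, apply Lemma 3(b), and undo the permutation. The lemma applies because $j\ge q\ge1/\beta$. In both cases, entries outside the two groups end unchanged.

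Each junction or link thus takes $\lesssim1$ rounds. Procedures with disjoint sets $Y$ can run simultaneously, by the Laplacian description of $\mathcal M_\beta$. Each procedure conflicts with $\lesssim1$ others. Greedy coloring within each of the two stages therefore expresses $U$ as a product of $p\lesssim1$ stable steps.

**Step 4: An exact identity.** For a junction $J$, let $V_J(x)$ be the mean of the initial vector $x$ over the clients in its ports. Consider a link between $J$ and $J'$. Let its two ports have values $a,b$ initially, $a',b'$ after the first stage, and $a'',b''$ after the second.

Write $\equiv$ for equality up to a fixed linear combination, with absolutely bounded coefficients, of the increments under $U$ of the groups of $J$, $J'$ and this link. Each helper is used in only one procedure, so its increment there is its increment under $U$. Lemma 4 gives
$$2V_J\equiv a+a'\equiv a''+a'\equiv b''+b'\equiv b+b'\equiv2V_{J'} .$$
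The increment of a group $R$ is $-\langle\mathbf 1_R/|R|,\,x-Ux\rangle$.

For each cluster $C$, choose one junction labelled $C$ and call its mean $V_C$. For $e=(C,C')\in F$, sum the relation above along the $\lesssim1$ links joining the chosen junctions through the two junctions of $e$. We obtain a vector $g_e$ such that
$$V_C(x)-V_{C'}(x)=\langle g_e,x-Ux\rangle\qquad\text{for all }x. \tag{6}$$
We have $\|g_e\|\lesssim1$, and $g_e$ is supported on $C$, $C'$ and their neighboring clusters. Each client lies in $\lesssim1$ of these supports. Hence, for all real coefficients $c_e$,
$$\Big\|\sum_{e\in F}c_eg_e\Big\|^2\lesssim\sum_{e\in F}c_e^2. \tag{7}$$

**Step 5: The map $\Gamma$.** For $x\perp\mathbf 1$, put $w_C=\sum_{i\in C}x_i$ and $\phi=\Lambda_F^+w$, so that $\Lambda_F\phi=w$. Define
$$\Gamma x=\sum_{e=(C,C')\in F}(\phi_C-\phi_{C'})\,g_e .$$
A hat will denote the extension of a function on clusters to the clients, constant on each cluster.

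Put $\mathcal E=\phi^\top\Lambda_F\phi$. Any two clusters are joined by $\lesssim1$ edges, so Lemma 6 gives $\|\hat\phi\|_\Lambda^2\lesssim\phi^\top\Lambda_Q\phi\lesssim\mathcal E$. Therefore
$$\mathcal E=\langle x,\hat\phi\rangle\le\|x\|_*\|\hat\phi\|_\Lambda\lesssim\|x\|_*\sqrt{\mathcal E}.$$
With (7), this yields $\|\Gamma x\|\lesssim\sqrt{\mathcal E}\lesssim\|x\|_*$, which is the first condition in (4).

For the second condition, (6) gives
$$\langle\Gamma x,x-Ux\rangle=\phi^\top\Lambda_FV=\langle x,\hat V\rangle\ge\|x\|^2-\|x\|\,\|\hat V-x\|.$$
Let $Y_C$ be the union of $C$ and its neighboring clusters. It is connected, it has $\lesssim1$ vertices, and $V_C$ is an average of entries in it. For $i\in C$, Cauchy–Schwarz along paths gives
$$(V_C-x_i)^2\le|Y_C|\sum_{uv\text{ an edge in }Y_C}(x_u-x_v)^2.$$
Summing over clients counts each edge $\lesssim1$ times. Thus $\|\hat V-x\|\lesssim\|x\|_\Lambda$, and (4) holds with $A\lesssim1$. ∎

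### B. Proofs for the Consensus Lower Bounds

#### 1) Important Lemmas

**Lemma 7 (A persistent disagreement).** *There is a nonzero $b\perp\mathbf 1$ such that $\langle b,Ub\rangle>\frac12\|b\|^2$ for every product $U$ of at most $\ell$ matrices in $\mathcal M_\beta$.*

*Proof.* If $\ell=1/(3\sqrt\gamma)$, take $b$ with $\Lambda b=\gamma b$. Lemma 1 gives $\|b-Ub\|\le\frac{\sqrt2}3\|b\|<\frac12\|b\|$.

Otherwise, let $\mathcal S$ attain $h$ and put $b=\mathbf 1_{\mathcal S}-\frac{|\mathcal S|}m\mathbf 1$. Then $\|b\|^2\ge|\mathcal S|/2$. With $\operatorname{osc}(x)=\max_i x_i-\min_i x_i$, every $M\in\mathcal M_\beta$ satisfies
$$\operatorname{osc}(Mx)\le(1+2\beta)\operatorname{osc}(x)$$
and
$$\langle b,x-Mx\rangle=\sum_{i\in\mathcal S,\,j\notin\mathcal S}M_{ij}(x_i-x_j)\le h|\mathcal S|\operatorname{osc}(x).$$
Since $\operatorname{osc}(b)=1$, a product of $r\le1/(8(h+\beta))$ steps has
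$$\|b\|^2-\langle b,Ub\rangle\le rh|\mathcal S|e^{2\beta r}\le\tfrac18e^{1/4}|\mathcal S|<\tfrac12\|b\|^2 .$$
∎

#### 2) Proof of Theorem 2

Lemma 7 gives $\|U-P\|>\frac12$ for every product of at most $\ell$ steps. Hence $\tau_\beta>\ell$.

In the i.i.d. case, put $\bar M=\mathbb EM_0$. Lemma 1 gives $\bar M\succeq I-\Lambda$, so $\|\bar M-P\|\ge1-\gamma$. By independence, Jensen's inequality and the symmetry of $\bar M$,
$$\mathbb E\|M_{t-1}\cdots M_0-P\|\ge\|(\bar M-P)^t\|\ge(1-\gamma)^t .$$
∎

### C. Proofs for the Optimization Bounds

Index the local steps by $n=tK+k$. Let $X_n$, $\nabla_n$ and $\Xi_n$ have the clients' models, local gradients and gradient noises as rows. Put $\tilde M_n=M_t$ if $k=K-1$, and $\tilde M_n=I$ otherwise. Then
$$X_{n+1}=\tilde M_n\big(X_n-\eta\nabla_n-\eta\Xi_n\big). \tag{8}$$

#### 1) Proof of Theorem 3

Let $N=K\tau$, let $\bar{\mathbf x}_n$ be the averaged model, and put $Y_n=(I-P)X_n$. Let $g$ and $y$ be the averages over $0\le n<KT$ of $\mathbb E\|\nabla f(\bar{\mathbf x}_n)\|^2$ and $\mathbb E\|Y_n\|_F^2/m$, respectively.

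Since $Y_0=0$, equation (8) gives
$$Y_n=-\eta\sum_{j<n}\Phi_{n,j}(\nabla_j+\Xi_j),\qquad \Phi_{n,j}=\tilde M_{n-1}\cdots\tilde M_j-P.$$
By Theorem 1 and stability, $\|\Phi_{n,j}\|\le\rho_{n-j}$, where $\rho_r=2^{-\lfloor r/N\rfloor}$. Both $\sum_r\rho_r$ and $\sum_r\rho_r^2$ are at most $2N$.

The $\Phi_{n,j}$ are deterministic, so the noise terms are orthogonal in expectation. Applying Cauchy–Schwarz to the gradient terms, we get
$$\mathbb E\|Y_n\|_F^2\le4\eta^2Nm\sigma^2+4\eta^2N\sum_{j<n}\rho_{n-j}\,\mathbb E\|\nabla_j\|_F^2 .$$
Assumptions 1 and 3 give
$$\|\nabla_j\|_F^2\le2L^2\|Y_j\|_F^2+2mG^2+2mB^2\|\nabla f(\bar{\mathbf x}_j)\|^2.$$
Averaging over $n$ yields $y\le4\eta^2N\sigma^2+16\eta^2N^2(L^2y+G^2+B^2g)$. Because $\eta\le1/(8LBN)$, it follows that
$$L^2y\le\tfrac{16}3\eta^2L^2(N\sigma^2+4N^2G^2)+\tfrac13g. \tag{9}$$

Mixing preserves the average. Smoothness, Assumption 2 and $\eta L\le1$ therefore give
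$$\mathbb Ef(\bar{\mathbf x}_{n+1})\le\mathbb Ef(\bar{\mathbf x}_n)-\frac\eta2\mathbb E\|\nabla f(\bar{\mathbf x}_n)\|^2+\frac{\eta L^2}{2m}\mathbb E\|Y_n\|_F^2+\frac{\eta^2L\sigma^2}{2m}.$$
Summing over $n$,
$$g\le\frac{2D}{\eta KT}+\frac{\eta L\sigma^2}m+L^2y. \tag{10}$$
Inequalities (9) and (10) bound both $g$ and $L^2y$ by the expression in the theorem. Finally, $\mathcal R\le2g+2L^2y$.

For the round complexity, take $\eta$ to be a sufficiently small absolute multiple of
$$\min\left\{\frac1{LBN},\ \frac{m\varepsilon^2}{L\sigma^2},\ \frac\varepsilon{L\sigma\sqrt N},\ \frac\varepsilon{LGN}\right\}.$$
∎

#### 2) Proof of Theorem 4

Scale the vector $b$ of Lemma 7 so that $\|b\|^2=mG^2$. Put $\mu=4\varepsilon^2/D\le L$ and
$$f_i(u,v)=\tfrac L2u^2+b_iu+\tfrac\mu2v^2,\qquad \mathbf x^0=\big(0,\sqrt{2D/\mu}\big).$$
Assumptions 1–3 hold with exact gradients and $B=1$. Suppose $\mathcal R\le\varepsilon^2$.

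All clients share the second coordinate $v_n=(1-\eta\mu)^nv_0$. If $\eta\mu KT\le\frac12$, then $\mu^2v_n^2\ge2\varepsilon^2$ throughout, which is impossible. Hence
$$\eta KT>\frac D{8\varepsilon^2}\ge\frac4L. \tag{11}$$

The vector of first coordinates satisfies $u_{n+1}=\tilde M_n((1-\eta L)u_n-\eta b)$. Put
$$N=\min\{K\lfloor\ell\rfloor,\lfloor KT/2\rfloor\},\qquad a_n=L\|u_n\|/\sqrt m.$$
Any $N$ consecutive steps contain at most $\ell$ communications. Unroll the recursion over $N$ steps and take the inner product with $b$. Lemma 7 and stability give
$$a_n+a_{n+N}\ge\frac G2\,\eta L\sum_{r=0}^{N-1}(1-\eta L)^r\ge\frac G2\big(1-e^{-\eta LN}\big).$$

The average of $a_n$ over $0\le n<KT$ is at most $\sqrt{\mathcal R}\le\varepsilon$. Summing over the at least $KT/2$ indices $0\le n<KT-N$ gives
$$1-e^{-\eta LN}\le8\varepsilon/G\le\tfrac12.$$
Therefore $\eta LN\le16\varepsilon/G\le1$.

By (11) and $\eta L\le1$, we have $KT>4$ and $\eta L\lfloor KT/2\rfloor\ge\eta LKT/4>1$. Thus $N=K\lfloor\ell\rfloor$, and so $\eta K\lfloor\ell\rfloor\le16\varepsilon/(LG)$. Combining this with (11),
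$$T>\frac{D}{8\varepsilon^2\eta K}\ge\frac{\lfloor\ell\rfloor\,LDG}{128\,\varepsilon^3}.$$
∎
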